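# Single-observation sensitivity of scale-minimizing regression estimates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study global minimizers of robust functions of the residuals, including the least trimmed and least weighted squares, S- and τ-estimators, and redescending M-estimators with fixed scale. The regressors are normal, the errors have any positive density with finite variance, and $p/n$ tends to a positive limit $\delta$ below an explicit bound depending on the estimator. We prove that if one observation has a vanishing effect on the fit, then every limiting residual distribution satisfies a transport identity and the replicon inequality, neither of which involves the objective function. In that case, for a known error density, one posterior draw and boundedly many matrix–vector products give a bounded list containing an approximation to the global minimizer. If the norm of the estimation error and the residual distribution have nonrandom limits, the condition is also sufficient, even for stability under resampling of $o(n)$ observations. Consequently, deleting one observation moves the least trimmed squares fit by a constant, with probability bounded away from zero, for every such error density and every $\delta$ below the coverage. At normal errors the same holds for smooth S-estimators with tuning constant $1/2$ when $0.13\le\delta<1/2$.

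*AMS subject classifications:* Primary 62J05; secondary 62F35, 60G15.
*Keywords and phrases:* robustness, residual scale, deletion of one observation, increasing dimension.

Let $|\cdot|$ denote the Euclidean norm and let $Z,Z_1,Z_2,\dots$ be standard normal variables, independent of one another and of everything else. The abbreviation w.h.p. means "with probability tending to one". We consider the linear regression model

$$Y_i=X_i'\beta^0+e_i,\quad i=1,\dots,n,\qquad\text{or}\qquad Y=X\beta^0+e,\tag{1}$$

with $\beta^0\in R^p$, and write $r(\beta)=Y-X\beta$ for the vector of residuals.

**Conditions $\mathcal C1$** We have $p/n\to\delta\in(0,1)$. The $X_i$ are independent $N(0,I_p)$ vectors. The errors are i.i.d., independent of $X$, and have finite variance and a fixed density $f$ which is positive almost everywhere.

**Remark 1** Any nonsingular covariance of the regressors is covered by a change of coordinates. The errors may be asymmetric or contaminated. Under Conditions $\mathcal C1$ the error of least squares is of order one, and deleting an observation moves that fit by $O_p(n^{-1/2})$. A move by a constant is therefore of the order of the whole estimation error.

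Many robust regression estimators minimize a scale of the residuals. In 1992 Thomas Hettmansperger and Simon Sheather [10] reported that such a fit can react violently to one datum; see also Ellis [8]. Jan Ámos Víšek [20] returned to the matter when constructing his estimate of the error scale. He recalled that their example was caused by an algorithm, but that the exactly computed *least trimmed squares* (LTS) show the same effect. He attributed it to zero–one weights and suggested that other high-breakdown estimators may behave alike. This raises a general question. Which estimators depend in this way on a single observation of a *typical* sample, and how is that related to computing them?

For convex losses and $p$ proportional to $n$, El Karoui et al. [7] derived the limiting residual distribution by leaving out one observation and one regressor; see also Donoho and Montanari [6]. For nonconvex losses, Vilucchio et al. [19] proved the corresponding formulas under the *replicon condition* of de Almeida and Thouless [5]. Montanari and Saeed [12] described all local minima when $n/p$ is large, and Montanari and Zhou [13], [14], [15] studied the distributions attainable by projections and by algorithms. These works do not determine the effect of one observation when the replicon condition fails. Neither does the usual theory of disorder chaos (Chatterjee [3]), which perturbs much more of the data.

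We prove a converse to the leave-one-out method, under Conditions $\mathcal C1$ and Conditions $\mathcal C2$ below. If one observation has a vanishing effect on the fit, then the residuals are asymptotically distributed as $h-\psi(h)$. Here $h=e_1+\tau Z$, the number $\tau$ is the norm of the estimation error, $y-\psi(y)$ is nondecreasing, and

$$\mathbb E\psi(h)^2=\delta\tau^2,\qquad \mathbb E\psi'(h)^2\le\delta .$$

The pair $(\tau,\psi)$ may be random. The condition can often be refuted without knowing the limit of the estimator, and this is how we treat LTS and the S-estimators.

That stability should lead to such equations is the idea of the cavity method (Mézard et al. [11]). Our main step, Lemmas 3–5, proves it with no convexity, no invertible Hessian and no rate of stability. Lemma 6 then uses established techniques: Gordon's inequality [9], the conditioning of Bolthausen [1], and their combination as in Celentano [2]. Its use of exponentially small probabilities follows Stojnic [17] and parallels the argument of Toninelli [18] for spin glasses.

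## Objective functions and their minimizers

We shift the parameter so that $\beta^0=0$. For $r\in R^n$ let $r^*$ be the vector of the $|r_i|$ in increasing order. Given $\alpha\in(\delta,1)$, put

$$N(r)=\Big(\sum_{i\le\alpha n}(r_i^*)^2\Big)^{1/2},\qquad \mathcal R(c)=\{r:\ N(r)>c\sqrt n,\ |r|<\sqrt n/c\}.$$

We consider $H(\beta)=L(r(\beta))$ for a measurable $L=L_n:R^n\to[0,\infty)$.

**Conditions $\mathcal C2$** There are constants $\alpha\in(\delta,1)$, $\ell_0<\ell$, $C_0$ and a measurable *score* $u=u_n:R^n\to R^n$ with the following properties.

(a) $L(r)=L(r^*)$, and $L$ is nondecreasing in each $|r_i|$. The vector $u(r)$ arises from $u(r^*)$ by a signed permutation carrying $r^*$ into $r$.

(b) $L(e)\le\ell_0n$ w.h.p., and $L(r)\le\ell n$ implies $N(r)\le C_0\sqrt n$.

(c) For each $c>0$ there is $C$ such that the following holds for large $n$ and $r,\tilde r\in\mathcal R(c)$. If $|\tilde r-r|\le\sqrt n/C$, then

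$$L(\tilde r)\le L(r)+u(r)'(\tilde r-r)+C|\tilde r-r|^2,\qquad |u(\tilde r^*)-u(r^*)|\le C|\tilde r^*-r^*|.\tag{2}$$

Moreover,

$$|L(\tilde r)-L(r)|\le C\quad\text{if $r$ and $\tilde r$ differ in one coordinate},\tag{3}$$

$$\max_i|u_i(r)|\le C,\qquad\text{and}\qquad |u(r)|^2\ge n/C\ \text{ if } L(r)\le\ell n.\tag{4}$$

A *$\rho$-function* will be an even function with $\rho(0)=0$ and a Lipschitz derivative, such that $\rho'>0$ on some $(0,k)$ and $\rho=1$ on $[k,\infty)$. Tukey's biweight is an example.

**Assertion 1** Under Conditions $\mathcal C1$, Conditions $\mathcal C2$ hold for the following estimators.

1. The *least weighted squares*, $L(r)=\sum_i w(\frac{i-1}n)(r_i^*)^2$, where $w:[0,1]\to[0,1]$ is nonincreasing, positive at some point above $\delta$ and zero at some point below $1$. LTS is the case of an indicator $w$.
2. The *M-estimators*, $L(r)=\sum_i\rho(r_i)$, if $\mathbb E\rho(e_1)<1-\delta$.
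3. The *S-estimators* [16], $L(r)=ns(r)$ with $s(r)=\inf\{s>0:\frac1n\sum_i\rho(r_i/s)\le b\}$, if $0<b<1-\delta$.
4. The *$\tau$-estimators* [21], $L(r)=s(r)^2\sum_i\rho_2(r_i/s(r))$, with $s$ as in case 3 and a $\rho$-function satisfying $t\rho_2'(t)\le2\rho_2(t)$.

*Proof:* In case 1 choose $\alpha$ with $w(\alpha)>0$, so that $L\ge w(\alpha)N^2$, and put $u_i(r^*)=2w(\frac{i-1}n)r_i^*$. By the rearrangement inequality, $L$ is the minimum of the weighted sums of squares over all assignments of the weights. This gives (2).

In case 2 choose $\mathbb E\rho(e_1)<\ell_0<\ell<1-\alpha$ and $u=\nabla L$. If $r\in\mathcal R(c)$, at least $(1-\alpha)n$ of the $|r_i|$ exceed $c$. If also $L(r)\le\ell n$, a fixed fraction of them must lie in a fixed compact subinterval of $(0,k)$. This gives (4).

In case 3 choose $\alpha<1-b$, so that $N(r)\le k\sqrt n\,s(r)$. On $\mathcal R(c)$ the scale $s$ is bounded away from $0$ and $\infty$. With $t_i=r_i/s$, the preceding count shows that $\gamma=\frac1n\sum t_i\rho'(t_i)$ is bounded below. The gradient is $u_i=\rho'(t_i)/\gamma$. Since $s$ and $\gamma$ are locally Lipschitz with constant $O(n^{-1/2})$, (2) follows.

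In case 4 the gradient is $s\rho_2'(t_i)+s\gamma^{-1}\rho'(t_i)\frac1n\sum_j(2\rho_2(t_j)-t_j\rho_2'(t_j))$, and the same argument applies. The condition on $\rho_2$ gives monotonicity of $L$. It also makes $\rho_2/\rho$ bounded below, so $L$ is of order $ns^2$.

In cases 1, 3 and 4 the lower bound in (4) follows from Euler's identity for homogeneous functions. In all cases (b) follows from the stated bounds and the law of large numbers. Finally, on $\mathcal R(c)$ each $u_i$ is bounded and vanishes once $|r_i|$ exceeds a constant, which gives (3). □

From now on Conditions $\mathcal C1$ and $\mathcal C2$ are in force. Let $\hat\beta$ be a measurable minimizer of $H$, symmetric in the observations; it exists w.h.p. by Lemma 1. Put $\hat r=r(\hat\beta)$ and $\hat u=u(\hat r)$. Constants $c,C$ do not depend on $n$ and may change from line to line.

**Definition 1** The estimator is *stable* if there are functions $b_n$ of the observations $2,\dots,n$ such that $|\hat\beta-b_n|\to0$ in probability.

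By the triangle inequality and Fubini's theorem, this holds if and only if replacing one observation by an independent copy moves $\hat\beta$ by $o_p(1)$. The same is then true of any fixed number of observations.

A *$K$-modification* of $H$ is the objective function of a sample in which $K$ pairs $(X_i,e_i)$ have been replaced. We require that the new errors be $O_p(1)$ and that the new design matrix have operator norm at most $3\sqrt n$. The case $K=0$ is allowed.

**Lemma 1** There are $R,c,C$ such that for each fixed $K$, w.h.p., a $K$-modification $\tilde H$ has the following properties. Its minimum is at most $\ell_0n+CK$, and $\tilde H(\beta)>\ell n$ for $|\beta|>R$. For $|\beta|\le R+1$ its residual vector lies in $\mathcal R(c)$ and $|\tilde H(\beta)-H(\beta)|\le CK$. The excess $V=\tilde H-\min\tilde H$ satisfies

$$\sqrt{V(\beta+\Delta)}\le\sqrt{V(\beta)}+C\sqrt n\,|\Delta|\qquad(|\beta|\le R,\ |\Delta|\le c).\tag{5}$$

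Moreover, $X'\hat u=0$.

*Proof:* The smallest singular value of an $m\times q$ standard normal matrix is at most $y$ with probability at most $(3y\sqrt m/(m-q+1))^{m-q+1}$ (Chen and Dongarra [4], Lemma 4.1).

Fix $\alpha'\in(\delta,\alpha)$, put $m=\lceil\alpha'n\rceil$, and let $\chi^2$ be an independent chi-square variable with $m$ degrees of freedom. For a set $S$ of $m$ rows, rotation invariance shows that the singular values of $(\chi e_S/|e_S|,\,X_S)$ are distributed as those of a standard normal matrix. By a union bound, w.h.p. they exceed $c\sqrt n$ for all $S$. Also $\min_S|e_S|\ge c\sqrt n$ w.h.p. Hence every vector which differs from $r(\beta)$ in at most $K$ coordinates has $N\ge c\sqrt n(1+|\beta|)$. Together with (b) and (3), this proves the claims preceding (5).

Let $\tilde X$ be the modified design and $u$ the score at $\beta$. By (2),

$$0\le V(\beta+\Delta)\le V(\beta)-u'\tilde X\Delta+Cn|\Delta|^2 .$$

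After enlarging $C$ we may take $\Delta=\tilde X'u/(2Cn)$. This gives $|\tilde X'u|^2\le4CnV(\beta)$, and both remaining claims follow. □

By subdividing segments, (2) also shows that the local Lipschitz constants of $L$ are controlled by $u$. In particular, $L$ is $C$-Lipschitz in each coordinate near the vectors of Lemma 1. The score may be discontinuous, as it is for LTS, but not at the fitted residuals.

**Lemma 2** W.h.p., $|u(r)-\hat u|\le C|r-\hat r|$ for all $r$ with $|r-\hat r|\le c\sqrt n$.

*Proof:* W.h.p. $p\le|X_i\pm X_j|^2\le3p$ for all $i\ne j$. Changing signs of rows, assume that all $\hat r_i\ge0$. Apply (2) to an increase of $|\hat r_i|$ and to a change of sign of $\hat r_i$. With (a) and (4), this gives $0\le\hat u_i\le C\hat r_i$.

Let $|\hat r_i-\hat r_j|\le1$. By symmetry, the first inequality in (2) holds at the vector $\hat r$ with coordinates $i,j$ exchanged, with the correspondingly exchanged score $\hat u^{ij}$. Here $X'\hat u^{ij}=(\hat u_j-\hat u_i)(X_i-X_j)$. Apply it to $\tilde r=\hat r-\varepsilon XX'\hat u^{ij}/p$, for which $L(\tilde r)\ge L(\hat r)$. We obtain

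$$(\varepsilon-C\varepsilon^2)|\hat u_i-\hat u_j|^2\le|\hat u_i-\hat u_j|\,|\hat r_i-\hat r_j|+C|\hat r_i-\hat r_j|^2 .$$

A small fixed $\varepsilon$ gives $|\hat u_i-\hat u_j|\le C|\hat r_i-\hat r_j|$. For the other pairs this follows from (4).

Thus $\hat u=\zeta(\hat r)$ coordinatewise, for an odd $C$-Lipschitz function $\zeta$. By the second inequality in (2),

$$|u(r)-\zeta(r)|=|u(r^*)-\zeta(r^*)|\le C|r^*-\hat r^*|\le C|r-\hat r|,$$

and the lemma follows. □

## The profile of an isolated minimum

Let $D(E)$ be the diameter of $\{\beta:H(\beta)\le\min H+E\}$. From any sequence of sample sizes we can extract a subsequence along which

$$\pi_m=\lim_nP\big(D(4^m)\le2^{-m}\big)$$

exists for every $m$. These numbers decrease to a limit $\pi$. Let $m_n\to\infty$ sufficiently slowly and put $E_n=4^{m_n}$, $\eta_n=2^{-m_n}$ and $A_n=\{D(E_n)\le\eta_n\}$. Then

$$E_n=o(n),\qquad P(A_n)\to\pi,\qquad P\big(D(E_n/4)\le2\eta_n\big)\to\pi .\tag{6}$$

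We write $U_n\approx V_n$ if $(U_n-V_n)I_{A_n}\to0$ in probability. Put

$$\tau_n=|\hat\beta|,\qquad\sigma_n=|\hat u|/\sqrt p,\qquad\kappa_n=\sigma_n/(2\tau_n).$$

For fixed $t\in R^2$ let $H^t(\beta)=L(r^t(\beta))$, where $r^t(\beta)=(t_1,t_2,r_3(\beta),\dots,r_n(\beta))'$. This is a 2-modification which depends only on the rows $3,\dots,n$. Let $G(t)$ be its minimum and $\beta_t$ a minimizer. By Lemma 1, on $A_n$ all points whose excess for $H$ or $H^t$ is $O_p(1)$ lie w.h.p. within $\eta_n$ of each other.

**Lemma 3** Let $\pi>0$. Conditionally on $A_n$, the sequences $\kappa_n$, $1/\kappa_n$ and $1/\tau_n$ are tight. If $x_1,x_2$ are independent $N(0,I_p)$ vectors, independent of the data, then for all $t,d\in R^2$

$$\min\{H^t(\beta):\ x_j'(\beta-\beta_t)=d_j,\ j=1,2\}\approx G(t)+\kappa_n|d|^2 .\tag{7}$$

*Proof:* Write $x=x_1$, $V=H^t-G(t)$ and $\Lambda_n(v)=\min\{V(\beta):x'(\beta-\beta_t)=v\}$. We find two symmetries of this profile which together force it to be a parabola.

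*First symmetry.* By (5), on $A_n$ we have w.h.p., for $v$ in any fixed bounded interval,

$$\sqrt{\Lambda_n(v)}=\min_{|\beta-\beta_t|\le\eta_n}\Big\{\sqrt{V(\beta)}+C\,|x'(\beta-\beta_t)-v|\Big\}.$$

Indeed, a point can be moved along $x$ to meet the constraint, and the constrained minimizer has bounded excess and so lies in the ball. The right side is $C$-Lipschitz in $v$ and $C\eta_n$-Lipschitz in $x$. Let $\bar\Lambda_n(v)$ be the square of its conditional mean given the data. The Gaussian Poincaré inequality gives $\Lambda_n\approx\bar\Lambda_n$ locally uniformly. The function $\bar\Lambda_n$ is even, because $x$ and $-x$ have the same law.

*Second symmetry.* Let $\mathcal G$ be generated by $x$, $e$ and the restriction of $X$ to $x^\perp$. Let $z$ be $Xx/|x|$ with its first two coordinates set to zero. Its other coordinates are standard normal and independent of $\mathcal G$. Let $\beta^\circ$ minimize $H^t$ on $x^\perp$, and put

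$$r^\circ=r^t(\beta^\circ),\qquad \xi_n=u(r^\circ)'z/|x|,\qquad B_n=x'\beta_t .$$

Then $\Lambda_n(y-B_n)$ is the least excess on the hyperplane $x'\beta=y$, and it is $O_p(1)$. So on $A_n$, w.h.p.,

$$\Lambda_n(y-B_n)-\Lambda_n(-B_n)+y\xi_n=\min_{\beta\perp x,\ |\beta-\beta^\circ|\le\eta_n}L\Big(r^t(\beta)-\frac{yz}{|x|}\Big)-L(r^\circ)+\frac{y\,u(r^\circ)'z}{|x|}.\tag{8}$$

For $|z|\le2\sqrt n$, all arguments of $L$ in (8) lie within $C\eta_n\sqrt n$ of $r^\circ$. By Lemma 2, $L(r)-u(r^\circ)'r$ has Lipschitz constant $O(\eta_n\sqrt n)$ on that ball. These two properties, with $|x|^2\ge p/2$, define a $\mathcal G$-measurable event which contains $A_n$ up to probability $o(1)$. On it, the right side of (8) has Lipschitz constant $O(\eta_n)$ as a function of $z$ in the ball $|z|\le 2\sqrt n$. Project $z$ on this ball and apply the Poincaré inequality. It shows that (8) is $\approx\Gamma_n(y)$, where $\Gamma_n$ is even and $\mathcal G$-measurable.

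*The limit.* Conditionally on $A_n$, take a subsequential limit in law $(\Lambda,\tau,\sigma,B,\xi)$ of $(\bar\Lambda_n,\tau_n,\sigma_n,B_n,\xi_n)$. Given $(\Lambda,\tau,\sigma)$, the variable $B$ is $N(0,\tau^2)$. The two symmetries yield

$$\Lambda(B+y)-\Lambda(B-y)=2y\xi\qquad\text{for all }y.\tag{9}$$

By (4), $\xi$ has no atom at zero. If $\tau=0$, then (9) gives $\xi=0$. Hence $\tau>0$ almost surely, and $B$ has a positive conditional density. By continuity, almost surely

$$\Lambda(v+2y)-\Lambda(v-2y)=2\big(\Lambda(v+y)-\Lambda(v-y)\big)\qquad\text{for all }v,y .$$

Mollifying and expanding in $y$ shows that $\Lambda'''=0$ as a distribution. Since $\Lambda$ is even and $\Lambda(0)=0$, we get $\Lambda(v)=\kappa v^2$ and $\xi=2\kappa B$. So, given $(\kappa,\tau,\sigma)$, the variable $\xi$ is $N(0,4\kappa^2\tau^2)$.

*The curvature.* The triple $(\kappa,\tau,\sigma)$ is also the limit of the $\mathcal G$-measurable triple $(\Gamma_n(1),|\beta^\circ|,|u(r^\circ)|/\sqrt p)$. The event $A_n$ is asymptotically $\mathcal G$-measurable as well. To see this, consider the event that

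$$\{\beta\perp x:\ H^t(\beta)\le H^t(\beta^\circ)+E_n/2\}$$

has diameter at most $\eta_n$. Up to probability $o(1)$ it contains $A_n$. If $D(E_n/4)>2\eta_n$, choose from the data two points which witness this. Projecting them on $x^\perp$ moves them by $O_p(p^{-1/2})$, so by (5) the event fails w.h.p. By (6), it therefore differs from $A_n$ by probability $o(1)$.

It follows that, given $(\kappa,\tau,\sigma)$, the variable $\xi$ is also $N(0,\sigma^2)$. Hence $\kappa=\sigma/(2\tau)$. This proves the tightness claims and $\Lambda_n(v)\approx\kappa_nv^2$.

*Two constraints.* Rotate the pair $(x_1,x_2)$ so that $d=(|d|,0)$. The minimizer under the first constraint is independent of $x_2$ and lies within $\eta_n$ of $\beta_t$. It therefore violates the second constraint by $o_p(1)$. By (5), a move orthogonal to $x_1$ repairs this at cost $o_p(1)$. □

**Definition 2** The *summary* $\Theta(\beta)$ is the pair consisting of $|\beta|$ and the empirical law of $r(\beta)$. Laws carry the topology of weak convergence. A pair $\theta=(\tau,\mu)$ with $\tau>0$ is *extremal* if $\mu$ is the law of $h-\psi(h)$, where $h=e_1+\tau Z$, the function $\psi$ is bounded and not a.e. constant, $y-\psi(y)$ is nondecreasing, and

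$$\mathbb E\psi(h)^2=\delta\tau^2 .\tag{10}$$

An extremal pair is *regular* if $\psi$ is locally absolutely continuous and

$$\mathbb E\psi'(h)^2\le\delta .\tag{11}$$

**Remark 2** The pair determines $\psi$ almost everywhere. Identity (10) says that $\mu$ is at quadratic Wasserstein distance $\tau\sqrt\delta$ from the law of $h$, which is the equality case of a bound of the type given in [13]. Inequality (11) is the replicon condition.

**Lemma 4** Let $\pi>0$. Conditionally on $A_n$, consider any subsequential limit in law of $\tau_n$, $\kappa_n$ and the empirical law of $(\hat r_i,\hat u_i)$. Almost surely it consists of $\tau$, $\kappa$ and the law of $(h-\psi(h),\,2\kappa\psi(h))$, where $\psi$ belongs to an extremal pair with first component $\tau$. Moreover,

$$\mathbb E\,Z\psi(e_1+\tau Z)=\delta\tau .\tag{12}$$

*Proof:* Let $\beta^c=\beta_{(0,0)}$ and $h_j=e_j-X_j'\beta^c$ for $j=1,2$. By (6) and Lemmas 1 and 2, both $A_n$ and $\kappa_nI_{A_n}$ are asymptotically functions of the rows $3,\dots,n$. So (7) holds with $X_1,X_2$ in place of $x_1,x_2$. By independence, $X_j'(\beta_t-\beta^c)\approx0$. Thus

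$$G(t,d):=\min\{H^t(\beta):\ X_j'(\beta-\beta^c)=d_j,\ j=1,2\}\approx G(t)+\kappa_n|d|^2 .\tag{13}$$

This holds locally uniformly in $(t,d)$, by (5) and the coordinatewise Lipschitz property of $L$.

Put $\hat t=(\hat r_1,\hat r_2)$ and $\hat d=(h_1,h_2)-\hat t$. Both are tight, by exchangeability and $|\hat r|\le C\sqrt n$. The point $\hat t$ minimizes $G(t,(h_1,h_2)-t)$, and the minimum is $H(\hat\beta)$. Since $G(t)$ is symmetric in $t_1,t_2$, comparison with $(\hat r_2,\hat r_1)$ gives, on $A_n$,

$$(h_1-h_2)(\hat r_1-\hat r_2)\ge-o_p(1).\tag{14}$$

For $|s|\le1$, (13) and (2) give, on $A_n$,

$$\begin{aligned}H(\hat\beta)&\le G\big(\hat t+(s,0),\hat d-(s,0)\big)=G\big(\hat t+(s,0),\hat d\big)+\kappa_n(s^2-2s\hat d_1)+o_p(1)\\&\le H(\hat\beta)+s(\hat u_1-2\kappa_n\hat d_1)+(C+\kappa_n)s^2+o_p(1).\end{aligned}$$

Hence $\hat u_1\approx2\kappa_n\hat d_1$, and likewise for the second row. In other words, the exchangeable variables $\hat h_i=\hat r_i+\hat u_i/(2\kappa_n)$ satisfy $\hat h_j\approx h_j$ for $j=1,2$.

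Pass to a limit of the empirical laws of $(e_i,\hat h_i,\hat r_i)$. Given the rows $3,\dots,n$, the pairs $(e_j,h_j)$, $j=1,2$, are independent copies of $(e_1,e_1+|\beta^c|Z)$. A second moment computation for bounded Lipschitz test functions therefore identifies the law of the first two coordinates as that of $(e_1,e_1+\tau Z)$. By (14) the last two coordinates are comonotone. As $h$ has a continuous law, the residual equals $h-\psi(h)$ with $y-\psi(y)$ nondecreasing.

By (4), $\psi$ is bounded. The identity $|\hat h-\hat r|^2=p\tau_n^2$ gives (10). The identity $\hat u'(e-\hat r)=\hat u'X\hat\beta=0$ gives $\tau\mathbb EZ\psi(h)=\mathbb E\psi(h)^2$. This is (12), and it shows that $\psi$ is not constant. □

**Lemma 5** For all $E,a,\varepsilon>0$ there are $K$ and $\eta>0$ with the following property for large $n$. On $\{D(E)>2a\}$, except with probability $\varepsilon$, some $K$ observations can be replaced so that every new minimizer is farther than $\eta$ from $\hat\beta$. If $\hat\beta$ is stable along a subsequence, then along it $D(E)\to0$ in probability for every $E$.

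*Proof:* On the given event choose $\tilde\beta$ with excess at most $E$ and $|\tilde\beta-\hat\beta|\ge a$. Put $\nu=(\tilde\beta-\hat\beta)/|\tilde\beta-\hat\beta|^2$. Choose a set $I$ of $K$ rows uniformly at random and replace them by independent copies $(x_j,e_j^+)$. Call the new objective $H^+$.

Given $I$ and the other rows, $\min H$ and $\min H^+$ are independent copies of a function of $K$ rows. By Lemma 1, resampling one row changes this function by at most $C$ w.h.p. Truncate it at distance $2CK$ from its conditional median, which w.h.p. has no effect, and apply the Efron–Stein inequality. We get $\min H^+\ge\min H-K^{3/4}$, except with probability $O(K^{-1/2})+o(1)$.

Now translate the new rows to

$$(x_j+t_j\nu,\ e_j^++t_j\nu'\hat\beta),\tag{15}$$

and call the objective $H^{++}$. The $j$-th new residual decreases by $t_j\nu'(\beta-\hat\beta)$, which is $0$ at $\hat\beta$ and $t_j$ at $\tilde\beta$. There is a finite set $\mathcal T$, independent of $n$, such that except with probability $\varepsilon/2$ we can choose $t_j\in\mathcal T$ making all new residuals at $\tilde\beta$ at most $1/K$ in modulus.

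Let $u_I$ be the score at $r(\tilde\beta)$ with its coordinates outside $I$ set to zero. By monotonicity, putting the residuals in $I$ equal to zero lowers $L$ at least as much as subtracting $u_I/(2C)$ does. By (2) the gain is at least $|u_I|^2/(4C)$. By (4) and Chebyshev's inequality this exceeds $cK$, except with probability $O(1/K)$. Hence

$$H^{++}(\tilde\beta)\le\min H+E+C-cK .$$

On the other hand, for $\eta$ small and $|\beta-\hat\beta|\le\eta$,

$$H^{++}(\beta)\ge H^+(\beta)-1\ge\min H-K^{3/4}-1 .$$

For large $K$ these bounds prove the first statement.

Suppose that $\hat\beta$ is stable. Given the data and $I$, the conditional probability that the untranslated rows move the fit by more than $\eta$ is $o_p(1)$. For each of the finitely many $(t_j)\in\mathcal T^K$, (15) is a bounded translation determined by the data. Such translates are uniformly absolutely continuous with respect to the original law. For $x_j$ this follows from the normal likelihood ratio. For $e_j^+$ it follows from $f>0$ and the continuity of translation in $L^1$. So the translated rows also move the fit by more than $\eta$ with probability $o(1)$. Thus $\limsup P(D(E)>2a)\le\varepsilon$. □

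## Attainability of extremal residual distributions

This section does not involve $L$. Fix an extremal pair $\theta$. For $0\le q\le\tau^2$ put

$$\Xi(q)=\mathbb E\Big(\mathbb E\big[\psi(e_1+\sqrt q\,Z_1+\sqrt{\tau^2-q}\,Z_2)\mid e_1,Z_1\big]\Big)^2=\sum_{j\ge0}c_j(q/\tau^2)^j .$$

Here $c_j$ is the mean square of the $j$-th orthonormal Hermite coefficient of $z\mapsto\psi(e_1+\tau z)$. Since $f>0$ and $\psi$ is bounded and nonconstant, $\Xi(0)>0$ and $\Xi$ is strictly increasing and strictly convex. By (10), $\Xi(\tau^2)=\delta\tau^2$. The left derivative at $\tau^2$ is $\mathbb E\psi'(h)^2$, and it is infinite if $\psi$ is not locally absolutely continuous. Therefore the increasing sequence

$$q_0=0,\qquad q_{k+1}=\Xi(q_k)/\delta$$

tends to $\tau^2$ if $\theta$ is regular, and to a smaller limit otherwise.

Put $a_k=(q_k-q_{k-1})^{1/2}$, $\lambda_k=(\tau^2-q_k)^{1/2}$ and

$$h^{(k)}=e_1+\sum_{j\le k}a_jZ_j,\qquad M_k=\mathbb E[\psi(h^{(k)}+\lambda_kZ)\mid h^{(k)}],\qquad M_{-1}=0 .$$

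The sequence $(M_k)_{k\ge0}$ is a bounded martingale with $\mathbb EM_k^2=\delta q_{k+1}$. Hence $\mathbb E(M_{k-1}-M_{k-2})^2=\delta a_k^2$.

We construct orthonormal vectors $m_k\in R^n$, orthonormal vectors $v_k\in R^p$, and vectors $g_k\in R^n$; compare the incremental algorithms in [14]. Let $\mathbf M_k$ be the vector whose $i$-th coordinate is $M_k$ evaluated at $(e_i,g_{1i},\dots,g_{ki})$. Step $k$ is as follows.

1. Let $m_k$ be the normalized component of $\mathbf M_{k-1}$ orthogonal to $m_1,\dots,m_{k-1}$.
2. Let $v_k$ be the normalized component of $X'm_k$ orthogonal to $v_1,\dots,v_{k-1}$.
3. Let $g_k$ be the component of $-Xv_k$ orthogonal to $m_1,\dots,m_k$, plus an independent standard normal vector in their span.

If a component vanishes, any admissible unit vector is taken. Each step reveals only $X'm_k$ and $Xv_k$. By induction, after step $k$ the matrix $X$ maps $\{v_1,\dots,v_k\}^\perp$ into $\{m_1,\dots,m_k\}^\perp$, and this block is conditionally standard normal. Hence the $g_k$ are independent $N(0,I_n)$ vectors, independent of $e$, and $(m_k'Xv_k)^2$ is chi-square with $p-k+1$ degrees of freedom. The law of large numbers gives, with errors measured in norm,

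$$\sqrt n\,m_k=\frac{\mathbf M_{k-1}-\mathbf M_{k-2}}{\sqrt\delta\,a_k}+o_p(\sqrt n),\qquad Xv_k=\sqrt{\delta n}\,m_k-g_k+o_p(\sqrt n).\tag{16}$$

The vector $\beta^{[K]}(\theta)=\sum_{k\le K}a_kv_k$ is computed from $(X,e)$ with at most $2K$ matrix–vector products.

We use Gordon's inequality [9] in the following form. If $W$ is a standard normal matrix, $\mathcal A$ a closed set and $y\ge0$, then

$$P(W\nu\in\mathcal A\text{ for some unit }\nu)\cdot P(Z>y)\le P\big(\operatorname{dist}(g,\mathcal A)<|\tilde g|-y\big).\tag{17}$$

Here $g$ and $\tilde g$ are independent standard normal vectors in the target space and the domain of $W$. This is the min–max comparison of $\omega'(W\nu-t)+Z$ with $\omega'(g-t)+\tilde g'\nu$, with the minimum over unit $\nu$ and $t\in\mathcal A$, and the maximum over unit $\omega$.

**Lemma 6** Let $\theta$ be extremal. If it is regular, then for each $\eta>0$ there are $K$ and a neighbourhood $U$ of $\theta$ such that w.h.p. every $\beta$ with $\Theta(\beta)\in U$ satisfies $|\beta-\beta^{[K]}(\theta)|\le\eta$. If it is not regular, it has a neighbourhood which w.h.p. contains no $\Theta(\beta)$.

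*Proof:* Put $Q(y)=2\int_0^y\psi$ and $Q^*(r)=\sup_y\{Q(y)-(y-r)^2\}$. Both functions are Lipschitz. The function

$$J(y,r)=(y-r)^2-Q(y)+Q^*(r)$$

is nonnegative, continuous, and convex in $r$. Because $y^2-Q(y)$ is convex, at a continuity point $y$ of $\psi$ it vanishes exactly for $r=y-\psi(y)$. By (10), $\mathbb EQ(h)-\int Q^*d\mu=\delta\tau^2$.

W.h.p., $\frac1n\sum Q^*(r_i(\beta))$ is $C$-Lipschitz in $\beta$, and the empirical second moments are bounded for bounded $\beta$. If $\Theta(\beta)$ is close enough to $\theta$, then $\beta$ rescaled to norm $\tau$ therefore satisfies

$$\frac1n\sum_iQ^*(r_i(\beta))\le\int Q^*d\mu+\varepsilon .\tag{18}$$

Fix $K$ and write $\beta=\sum_{k\le K}b_kv_k+\lambda\nu$, where $\lambda=(\tau^2-|b|^2)^{1/2}$ and $\nu$ is a unit vector orthogonal to the $v_k$. Call $b$ *excluded* if for some $\varepsilon>0$, w.h.p., no $\nu$ satisfies (18). We prove two claims.

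(i) Every $b\ne a=(a_1,\dots,a_K)$ is excluded.

(ii) If $\theta$ is not regular and $K$ is large, $a$ is excluded too.

By the Lipschitz property, exclusion is uniform on compact sets of excluded points. Since $\lambda_K\to0$ in the regular case, the two claims imply the lemma.

Condition on the first $K$ steps. Let $\Pi$ be the projection on $\{m_1,\dots,m_K\}^\perp$, and put $r_b=e-\sum b_kXv_k$. Let $\mathcal A$ be the set of $t$ in the range of $\Pi$ for which $r=r_b+\lambda t$ satisfies (18). We must show that w.h.p. $-X\nu\notin\mathcal A$ for all $\nu$. With a fresh $g\sim N(0,I_n)$ define

$$\mathbf h=r_b+\sqrt{\delta n}\sum b_km_k+\lambda\Pi g,\qquad \mathbf h^\circ=e+\sum b_kg_k+\lambda g .$$

By (16), $|\mathbf h-\mathbf h^\circ|\le o_p(\sqrt n)+\lambda|g-\Pi g|$, where the first term does not depend on $g$. Orthogonality gives $|\mathbf h-r|^2=n\delta|b|^2+\lambda^2|\Pi g-t|^2$. So for $t\in\mathcal A$,

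$$0\le\sum_iJ(\mathbf h_i,r_i)\le\lambda^2\big(|\Pi g-t|^2-n\delta\big)-\sum_i\big(Q(\mathbf h_i)-\mathbb EQ(h)\big)+\varepsilon n .\tag{19}$$

*Claim (i).* Suppose that some $t\in\mathcal A$ has $|\Pi g-t|^2\le n(\delta+\varepsilon)$. The coordinates of $\mathbf h^\circ$ are independent copies of $h$. Hence (19) gives, w.h.p., $\frac1n\sum J(\mathbf h_i^\circ,r_i)\le C\varepsilon$.

On a compact set of continuity points of $\psi$, the function $J$ is bounded below whenever $|y-r-\psi(y)|$ is. Such a set can carry almost all the mass of $h$, and $|\mathbf h-r|^2\le Cn$. It follows that $\frac1n\sum|\mathbf h_i-r_i-\psi(\mathbf h^\circ_i)|$ is w.h.p. as small as we wish when $\varepsilon$ is small.

Let $k$ be the first index with $b_k\ne a_k$. We have $m_k'(\mathbf h-r)/\sqrt n=\sqrt\delta\,b_k$. By (16), this number is then arbitrarily close to

$$\frac{\mathbb E\big[(M_{k-1}-M_{k-2})\,\psi(e_1+\sum b_jZ_j+\lambda Z)\big]}{\sqrt\delta\,a_k}=\frac{\mathbb E[(M_{k-1}-M_{k-2})M_{k-1}]}{\sqrt\delta\,a_k}=\sqrt\delta\,a_k .$$

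This is impossible for small $\varepsilon$. So $\operatorname{dist}(\Pi g,\mathcal A)^2>n(\delta+\varepsilon)$ w.h.p., and (17) with $y=0$ proves (i).

*Claim (ii).* Now $b=a$ and $\lambda=\lambda_K$. Let $\gamma_j$ be the orthonormal Hermite coefficients of the random function

$$z\mapsto Q(h^{(K)}+\lambda z)-2\lambda M_{K-1}z .\tag{20}$$

Its derivative is $2\lambda(\psi(h^{(K)}+\lambda z)-M_{K-1})$. Hence $\sum j\mathbb E\gamma_j^2=4\delta\lambda^4$ and $\mathbb E\gamma_1^2=4\delta\lambda^2a_{K+1}^2$. Its mean conditional variance therefore satisfies

$$\varsigma^2=\sum_{j\ge1}\mathbb E\gamma_j^2\le2\delta\lambda^4+2\delta\lambda^2a_{K+1}^2-\frac12\sum_{j\ge3}\mathbb E\gamma_j^2 .$$

As $K\to\infty$, $a_{K+1}\to0$ and $\lambda_K$ has a positive limit. Since $Q$ is not a polynomial of degree at most two, some $\mathbb E\gamma_j^2$ with $j\ge3$ has a positive limit. So we can fix $K$ with

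$$\Sigma:=2\delta+\varsigma^2/\lambda^4<4\delta .$$

Let $T$ be the sum over the rows of (20), evaluated at the coordinates of $g$ and centred conditionally on the first $K$ steps. Its summands are independent and uniformly sub-Gaussian, with total conditional variance $n\varsigma^2+o_p(n)$.

The event $|g-\Pi g|^2\le2K$ is independent of $\Pi g$ and has probability at least $1/2$. Restricting to it costs at most a factor $2$ in (17). On it $\mathbf M_{K-1}'g=O(\sqrt n)$, because $\Pi\mathbf M_{K-1}=0$. Then (19) gives

$$\operatorname{dist}(\Pi g,\mathcal A)^2\ge n\delta+(T-\varepsilon n)/\lambda^2-o_p(n),$$

where the remainder depends only on the first $K$ steps.

Take $y=s\sqrt n$ in (17) and $\varepsilon=\lambda^2s^2/2$, with $s>0$ small. The event $|\tilde g|\le(\sqrt\delta-2s)\sqrt n$ has probability at most $\exp(-2s^2n+o(n))$. Outside it, the event on the right of (17) implies

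$$\big(|\tilde g|^2-\mathbb E|\tilde g|^2\big)-T/\lambda^2\ge n(2s\sqrt\delta-6s^2).$$

The left side is a sum of independent, centred, uniformly subexponential variables with total variance $n\Sigma+o_p(n)$. By Chernoff's bound, the conditional probability is at most

$$\exp\{-n(2\delta s^2/\Sigma-Cs^3-o_p(1))\}.$$

Since $2\delta/\Sigma>1/2$, for small $s$ both bounds are negligible against $P(Z>s\sqrt n)=\exp(-ns^2/2-o(n))$. Thus (17) proves (ii). □

## Sensitivity to one observation

The first theorem is an alternative which holds sample by sample.

**Theorem 1** Let Conditions $\mathcal C1$ and $\mathcal C2$ hold. For every $\varepsilon>0$ there are an integer $m$ and a finite list of regular pairs $\theta_j$ and integers $K_j$ with the following property. For all large $n$, with probability at least $1-\varepsilon$, at least one of these statements holds.

(A) At most $m$ observations can be replaced so that every new minimizer is farther than $1/m$ from $\hat\beta$.

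(B) $|\hat\beta-\beta^{[K_j]}(\theta_j)|\le\varepsilon$ for some $j$.

*Proof:* The space of summaries is separable and metrizable. Countably many of the open neighbourhoods from Lemma 6 therefore cover the extremal pairs which are not regular, and each has mass zero under any limit law of $\Theta(\hat\beta)$. With Lemma 4 this gives:

$$\text{if }\pi>0,\text{ every limit law of }\Theta(\hat\beta)\text{ given }A_n\text{ is concentrated on regular pairs.}\tag{21}$$

Cover the regular pairs by countably many open neighbourhoods $U_1,U_2,\dots$ from Lemma 6 with $\eta=\varepsilon$. Let the $m$-th list consist of the pairs and integers belonging to $U_1,\dots,U_m$. If the theorem were false, there would be a subsequence along which, for every fixed $m$, the probability that neither (A) nor (B) holds eventually exceeds $\varepsilon$. Construct $A_n$ along it.

By (21), tightness and the portmanteau theorem, for large $m$ and along a further subsequence,

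$$P\big(A_n,\ \Theta(\hat\beta)\notin U_1\cup\dots\cup U_m\big)\le\varepsilon/4 .$$

So (B) holds on $A_n$ except with probability $\varepsilon/4+o(1)$. Choose $k$ with $\pi_k-\pi<\varepsilon/4$. Outside $A_n$ we then have $D(4^k)>2^{-k}$ except with probability $\varepsilon/4$. For large $m$, Lemma 5 gives (A) there, except with a further probability $\varepsilon/4$. This is a contradiction. □

**Theorem 2** Let Conditions $\mathcal C1$ and $\mathcal C2$ hold. If $\hat\beta$ is stable, then every limit law of $\Theta(\hat\beta)$ is concentrated on regular pairs, and Theorem 1 holds with (B) alone.

If $\Theta(\hat\beta)$ converges in probability to a nonrandom $\theta$, the following statements are equivalent.

(i) $\hat\beta$ is stable.

(ii) $D(E)\to0$ in probability for every $E$.

(iii) $\theta$ is a regular extremal pair.

(iv) For every $k_n=o(n)$, replacing $k_n$ given observations by independent copies moves $\hat\beta$ by $o_p(1)$.

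*Proof:* By Lemma 5, stability implies (ii). Statement (ii) implies $\pi=1$ along every subsequence. Now (21) and the preceding proof give the first part of the theorem, as well as (ii)$\Rightarrow$(iii).

Assume (iii), and let $\hat\beta^+$ be the estimate after the replacement. Its summary in the new sample tends to $\theta$, because the two samples have the same law. Its summary in the original sample differs in only $k_n$ residuals, so it also tends to $\theta$. By Lemma 6, $\hat\beta$ and $\hat\beta^+$ are w.h.p. within $\eta$ of the same vector, for any $\eta>0$. This proves (iv), which contains (i). □

The vectors $\beta^{[K]}(\theta)$ were built from the unobserved errors. A simulated substitute serves equally well.

**Corollary 1** Let Conditions $\mathcal C1$ and $\mathcal C2$ hold, let $\hat\beta$ be stable and let $\varepsilon>0$. Draw $\beta^\star$ from the density proportional to $\prod_if(Y_i-X_i'\beta)$, and carry out the construction of the preceding section with $Y-X\beta^\star$ in place of $e$. There is a finite list $(\theta_j,K_j)$, independent of $n$ and of the data, such that for large $n$

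$$P\Big(\min_j\big|\hat\beta-\beta^\star-\beta^{[K_j]}(\theta_j)\big|\le\varepsilon\Big)\ge1-\varepsilon .$$

For $N(0,\sigma^2)$ errors, $\beta^\star$ is the least squares estimate plus an $N(0,\sigma^2(X'X)^{-1})$ vector.

*Proof:* Passing from $e$ to $Y-X\beta^\star$ redraws the projection of $e$ on the range of $X$ from its conditional law, given $X$ and the orthogonal component. So $(X,Y-X\beta^\star)$ has the law of $(X,e)$, and the set of minimizers is translated by $-\beta^\star$. By Lemma 5 this set has diameter $o_p(1)$. Apply Theorem 2 with $\varepsilon/2$. □

## The least trimmed squares and the S-estimators

No convergence of the summary is assumed in the next result.

**Theorem 3** Let Conditions $\mathcal C1$ hold, and let $\hat\beta$ be one of the following.

1. A least weighted squares estimator as in Assertion 1 whose weight function has a jump in $(0,1)$. This includes LTS with any coverage in $(\delta,1)$.
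2. An S-estimator with any $\rho$-function and $b=1/2$, where the errors are centred normal and $0.13\le\delta<1/2$.

Then there is $c>0$ such that for all large $n$ and every function $b_n$ of the observations $2,\dots,n$,

$$P\big(|\hat\beta-b_n|>c\big)\ge c .\tag{22}$$

In particular, with probability at least $c/2$ there are at least $cn/2$ observations such that deleting any one of them moves the fit by more than $c$. Moreover, Theorem 1 holds with (A) alone.

*Proof:* It suffices to show that $\pi=0$ along every subsequence. Indeed, if (22) failed, $\hat\beta$ would be stable along a subsequence, and Lemma 5 would give $\pi=1$. The statement on deletions follows from (22) by exchangeability. Also, if $\pi$ is always zero, then $\limsup_nP(D(4^m)\le2^{-m})\to0$ as $m\to\infty$, and Lemma 5 gives (A).

Suppose that $\pi>0$. Lemma 4 and (21) provide a bounded, locally absolutely continuous $\psi$ satisfying (10)–(12), such that the limiting score is $2\kappa\psi(h)$.

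*Case 1.* An observation with weight $\omega$ has score $2\omega\hat r_i$. Hence, for almost every $y$, we have $\psi(y)/y=\omega/(\kappa+\omega)$ with $\omega$ in the essential range of $w$. Because $w$ jumps, this ratio omits an open interval of positive numbers. It is continuous on each half-line and tends to zero at infinity, so it stays below that interval everywhere. But a positive fraction of the weights lies above the jump. This is a contradiction.

*Case 2.* Pass also to the limit in the quantities $s$ and $\gamma$ from Assertion 1. With $T(y)=y-\psi(y)$ we get

$$\psi=\tilde\rho'\circ T,\qquad \mathbb E\tilde\rho(T(h))=\tfrac12\sup\tilde\rho,$$

where $\tilde\rho$ is a positive multiple of a rescaling of $\rho$. The continuous surjection $T$ is the inverse of the odd function $r+\tilde\rho'(r)$. Hence $\psi$ is odd, nonnegative on $[0,\infty)$ and compactly supported. Differentiation shows that $\tilde\rho(T(y))=\int_0^y\psi-\psi(y)^2/2$. In particular $\sup\tilde\rho=\int_0^\infty\psi$.

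By (12) and Stein's identity, $\mathbb E\psi'(h)=\delta$. Rescale so that $h$ is standard normal, with density $\varphi$; this does not change $\mathbb E\psi'(h)$ or $\mathbb E\psi'(h)^2$. The scale equation then implies

$$\int_0^\infty\psi(y)\big(P(|Z|>y)-\tfrac12\big)\,dy\ge0 .$$

The function $y\varphi(y)+P(|Z|>y)-\frac12$ equals $\frac12$ at zero and has derivative $-(1+y^2)\varphi(y)$. This derivative is negative, and it is at most $-\varphi(0)$ on $[0,y_0]$, where $y_0=1/(2\varphi(0))$. So the function is at most $\varphi(0)(y_0-y)_+$ on $[0,\infty)$. Therefore

$$\delta=2\int_0^\infty\psi(y)\,y\varphi(y)\,dy\le2\varphi(0)\int_0^{y_0}\psi(y)(y_0-y)\,dy=\varphi(0)\int_0^{y_0}\psi'(y)(y_0-y)^2\,dy .$$

By (11), $\int_0^\infty\psi'^2\varphi\le\delta/2$. The Cauchy–Schwarz inequality now gives

$$\delta\le\frac{\varphi(0)}2\int_0^{y_0}(y_0-y)^4\exp(y^2/2)\,dy=\frac{y_0^4}{4}\sum_{j\ge0}\frac{(y_0^2/2)^j}{j!}\cdot\frac{24\,(2j)!}{(2j+5)!}=0.1283\ldots$$

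This contradicts $\delta\ge0.13$. □

**Conclusions.** With normal regressors and $p$ proportional to $n$, the dependence of LTS on single observations needs neither specially arranged data nor an inexact algorithm. Zero–one weights are enough to cause it, as Víšek argued. They are not necessary, since smooth S-estimators show it at normal errors. The minimized scale is much less sensitive than the fit: by Lemma 1, replacing one observation changes $\min H/n$ by $O(1/n)$ w.h.p. This applies in particular to the scale estimate of [20] evaluated at the corresponding least weighted squares fit.

The proofs give no explicit value for $c$ in (22), and the bound $0.13$ is not claimed to be sharp. Nonnormal regressors, the least median of squares, and M-estimators studentized by a preliminary scale from the same sample are not covered.
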